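# Truthful Elicitation of Imprecise Forecasts without a Shared Aggregation Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster who entertains several distributions must aggregate them in order to choose a report. The strictly proper scoring rules of Singh, Chau and Muandet (2025) require her to use aggregation rules supplied by the decision-maker. We show that this communication is unnecessary for generalized utilitarian aggregation, and we determine the exact cost of removing it. One randomized scoring rule, using a single outcome and nonnegative payments, strictly elicits a credal set and the weights on it from every ambiguity-averse forecaster of this kind. Its average payment is the Brier score. More generally, for every $k$, truth-telling can be made to dominate every lie in $k$-th order stochastic dominance, with payments that exceed $r$ with probability $O(r^{-k})$. This threshold is all or nothing: if the tails are $o(r^{-k})$, even weak dominance forces every forecaster to be indifferent between the truth and the vacuous report. For the exponential, Nash and Atkinson aggregation rules, one elementary bounded score suffices.

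## 1 Introduction

Decisions about weather risk, energy supply and lending often rest on probabilities provided by someone else. A decision-maker (DM) can obtain them by paying with a strictly proper scoring rule, under which the forecaster's belief is her only optimal report (Brier, 1950; Gneiting and Raftery, 2007).

This presumes that the forecaster has a single belief. A meteorologist whose three models put the chance of rain at 20%, 50% and 80% knows something that their average does not convey. The same holds for a panel of experts, or for a learner with data from several domains. The DM would like to elicit the disagreement itself, but several impossibility theorems stand in the way (Seidenfeld et al., 2012; Mayo-Wilson and Wheeler, 2016; Schoenfield, 2017).

Singh et al. (2025) read the difficulty as a problem of social choice, in which each plausible distribution ranks the reports differently. They show that unanimous support for the truth leaves no useful scoring rule. They then obtain strict properness by having the DM announce a lottery over aggregation rules, which the forecaster adopts. However, a forecaster may have her own attitude to ambiguity, and an announcement need not change it. Can one score be truthful when the DM neither chooses nor knows the aggregation rule?

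The social choice reading suggests a route. An *anonymous* aggregation rule cares about how expected scores are distributed, and not about which model receives which score. So the truth need not win model by model. It only has to produce a better distribution of expected scores. We show that this can be arranged for all beliefs at once.

**Our contributions.**

- For every $k\ge1$ we construct a single-outcome score under which the truth strictly dominates every lie in order $k$ (Theorem 5.1). Order one covers all bounded generalized utilitarian rules. Order two covers all ambiguity-averse ones, and that score averages to the Brier score.
- We prove that the payment tail $r^{-k}$ of this construction is optimal. With any nonnegative score whose tails are $o(r^{-k})$, properness makes the vacuous report optimal for everyone (Theorem 4.1).
- We give a bounded score that is strictly proper simultaneously for all exponential, Nash and Atkinson rules (Theorem 5.3).
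- For min-max and Hurwicz rules, we show that the answer depends on whether the forecaster averages over the DM's randomization or regards it as ambiguous (Propositions 4.3 and 5.4).

Section 2 fixes notation and Section 3 describes the model. Sections 4 and 5 contain the negative and positive results. Section 6 discusses earlier work and Section 7 the limitations. All proofs are in the appendix.

## 2 Preliminaries

Let $\mathcal O$ be a finite set of at least two outcomes, and let $\Delta$ be its probability simplex. For $z\in\mathbb R^{\mathcal O}$ write $\langle p,z\rangle=\sum_o p(o)z(o)$. The maximum norm is $\|z\|$ and the Euclidean norm is $|z|$. The point mass at $o$ is $e_o\in\Delta$.

### 2.1 Precise Scoring Rules

A precise scoring rule pays $s(q,o)$ for the report $q\in\Delta$ when $o$ occurs. It is strictly proper if, for every $p$, the report $q=p$ uniquely maximizes $\mathbb E_{o\sim p}[s(q,o)]$. The Brier scores $a_o-b|e_o-q|^2$, with $b>0$, are examples. Payments are measured in units of utility.

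### 2.2 Credal Sets and Weights

In imprecise probability (IP), a *credal set* is a nonempty closed convex set $\mathcal P\subseteq\Delta$. Averaging over such a set requires weights.

**Definition 2.1.** A *weighted credal set* is a Borel probability measure $\mu$ on $\Delta$. Its credal set is the convex hull of its support, and its mean is $\bar\mu=\int p\,d\mu(p)$. We write $\mathcal W$ for the set of all such measures.

A precise belief is a point mass, and a panel is the empirical distribution of its members' beliefs. A credal set $\mathcal P$ with equal weights is the uniform distribution $\lambda_{\mathcal P}$ on $\mathcal P$, taken within its affine hull. The *vacuous report* is $\lambda=\lambda_\Delta$. The map $\mathcal P\mapsto\lambda_{\mathcal P}$ is injective, so when weights are known to be equal, our positive results apply with ordinary credal sets as reports.

## 3 A Decision Framework with Private Aggregation

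### 3.1 Randomized Scores and Aggregation Rules

The DM announces a family of scores $s_\omega$ and a distribution $\theta$ for the seed $\omega$. The forecaster reports $\nu\in\mathcal W$. The seed is then drawn, one outcome $o$ is observed, and she receives $s_\omega(\nu,o)$. Let
$$S_\nu=(s_\omega(\nu,o))_{o\in\mathcal O}$$
be her random payment vector. Every distribution on $\mathbb R^{\mathcal O}$ can be generated from a uniform seed, so we may specify a rule by giving the law of each $S_\nu$.

A *generalized utilitarian* forecaster has a belief $\mu\in\mathcal W$ and a nondecreasing function $\varphi$, both private. She values the report $\nu$ at
$$V^\mu_\varphi(\nu)=\mathbb E_{\omega\sim\theta}\int\varphi\big(\mathbb E_{o\sim p}[s_\omega(\nu,o)]\big)\,d\mu(p).\tag{1}$$
As in Singh et al. (2025), she aggregates for each seed and then averages over seeds. These aggregation rules respect unanimous preferences and are independent of irrelevant alternatives. Linear $\varphi$ gives averaging, $\varphi=\log$ gives the Nash rule, and concave $\varphi$ expresses ambiguity aversion. In decision theory, (1) is the form given by Seo (2009) to the smooth ambiguity model of Klibanoff et al. (2005).

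A rule is *proper for $\varphi$* if $V^\mu_\varphi(\mu)\ge V^\mu_\varphi(\nu)$ for all $\mu,\nu$. It is *strictly proper for $\varphi$* if equality forces $\nu=\mu$.

### 3.2 Truthfulness for All Aggregation Rules

Draw $p\sim\mu$ independently of the seed and put
$$Y_{\mu,\nu}=\langle p,S_\nu\rangle,\qquad\text{so that}\qquad V^\mu_\varphi(\nu)=\mathbb E\,\varphi(Y_{\mu,\nu}).$$
For a random variable $Y$ let $I_1[Y](x)=\Pr(Y\le x)$. For $k\ge2$ let $I_k[Y](x)=\mathbb E(x-Y)_+^{k-1}/(k-1)!$. These quantities are finite wherever we use them. The *truthfulness gap* is
$$D^k_{\mu,\nu}=I_k[Y_{\mu,\nu}]-I_k[Y_{\mu,\mu}].$$

**Definition 3.1.** A rule is *$k$-proper* on $\mathcal W'\subseteq\mathcal W$ if $D^k_{\mu,\nu}\ge0$ for all $\mu,\nu\in\mathcal W'$. It is *strictly $k$-proper* if, in addition, $D^k_{\mu,\nu}\not\equiv0$ whenever $\mu\ne\nu$. By default $\mathcal W'=\mathcal W$.

Thus $k$-properness asks for $k$-th order stochastic dominance. A rule is 1-proper exactly when it is proper for all bounded nondecreasing $\varphi$. An integrable rule is 2-proper exactly when it is proper for all concave nondecreasing $\varphi$. In social choice, the first order is Pareto dominance up to relabelling (Saposnik, 1981), and the second is generalized Lorenz dominance (Shorrocks, 1983).

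## 4 Proper IP Scoring Rules without Communication

We first show that light-tailed payments cannot work.

**Theorem 4.1.** *Let $k\ge1$. Suppose that a rule is $k$-proper on $\mathcal W'$, and that for each $\nu\in\mathcal W'$,*
$$r^k\Pr(\|S_\nu\|>r)\to0\qquad(r\to\infty).\tag{2}$$

1. *If $\mu,\nu\in\mathcal W'$ have the same moments of degree at most $k$, then $Y_{\mu,\nu}$ and $Y_{\mu,\mu}$ have the same law.*
2. *If $\mathcal W'=\mathcal W$ and payments are nonnegative, then $Y_{\mu,\lambda}$ and $Y_{\mu,\mu}$ have the same law for every $\mu$.*

Condition (2) holds whenever payments have a finite $k$-th moment. In particular, a nonnegative finite-variance score that is proper for all ambiguity-averse forecasters gives none of them a reason to say anything. Restricting attention to equal weights does not restore strict properness.

**Corollary 4.2.** *If $|\mathcal O|\ge3$, no rule satisfying (2) is strictly $k$-proper on $\{\lambda_{\mathcal P}:\mathcal P\text{ a credal set}\}$.*

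The additive form of (1) cannot simply be dropped. A Hurwicz forecaster with index $\beta\in[0,1]$ who averages over seeds values $\nu$ at
$$\mathbb E\Big[\beta\min_{p\in\operatorname{supp}\mu}\langle p,S_\nu\rangle+(1-\beta)\max_{p\in\operatorname{supp}\mu}\langle p,S_\nu\rangle\Big].$$
Fix $c$ and $u\ne0$ with $c\pm u\in\Delta$. For $0<\tau\le1$, let $\mu_\tau$ give equal weight to the two points $c\pm\tau u$.

**Proposition 4.3.** *Suppose that an integrable rule is proper on $\{\mu_\tau\}$ for two different Hurwicz indices. Then every Hurwicz forecaster with a belief in this family is indifferent among all reports in it.*

On this family, $\beta=\frac12$ is averaging and $\beta=1$ is min-max. So a score that is proper for averaging cannot be strictly proper for min-max under this treatment of the seed.

## 5 Strictly Proper IP Scores without Communication

### 5.1 Scores with Optimal Tails

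Our main result shows that every belief becomes elicitable exactly at the boundary of (2).

**Theorem 5.1.** *For every $k\ge1$ there is a randomized scoring rule with nonnegative payments such that:*

1. *$D^k_{\mu,\nu}(x)>0$ for all distinct $\mu,\nu\in\mathcal W$ and all $x>0$. In particular, the rule is strictly $k$-proper.*
2. *$\Pr(\|S_\nu\|>r)\le C_kr^{-k}$ for all $\nu$ and $r>0$, where $C_k$ depends only on $k$.*
3. *For $k=2$, the average payment is a Brier score of the reported mean: $\mathbb E\,S_\nu(o)=a_o-b|e_o-\bar\nu|^2$ with $b>0$.*

**Corollary 5.2.** *Let $\varphi:(0,\infty)\to\mathbb R$ be nondecreasing, and suppose that the expectations (1) are finite under the rule in question.*

1. *The rule for $k=1$ is strictly proper for $\varphi$ unless $\varphi$ is constant. The truth also uniquely maximizes every quantile of $Y_{\mu,\nu}$ of level in $(0,1)$.*
2. *The rule for $k=2$ is strictly proper for $\varphi$ whenever $\varphi$ is concave and not affine. The truth also uniquely maximizes the mean of the lowest $\beta$-fraction of $Y_{\mu,\nu}$, for every $\beta\in(0,1)$.*

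Finiteness is automatic for bounded $\varphi$ in part 1, and for concave $\varphi$ that are bounded below in part 2. The affine exception is unavoidable, since (1) then depends on $\mu$ only through $\bar\mu$. An averaging forecaster still has a strict incentive to report the correct mean, by Theorem 5.1(3).

**The construction.** An expected payment is linear in $p$, but its distribution over seeds need not be. We use this freedom to make $I_k[Y_{\mu,\nu}](x)$, at every threshold $x$, a quadratic loss for a nonlinear statistic of $p$.

Put $N=2k+3$. For $v\in[2,3]^{\mathcal O}$ and $\nu\in\mathcal W$, define
$$m_\nu(z)=\int\Big(1+\frac z{\langle q,v\rangle}\Big)^{-N}d\nu(q),\qquad G_\nu(x)=\int_0^xm_\nu(y)\,dy.$$
We suppress the dependence on $v$. The function $m_\nu$ is holomorphic on $\operatorname{Re}z>-2$. For $k\ne2$, let $h(z)=z^km_\nu(z)$ and $H(z)=z^km_\nu(z)^2$, and for $a\ge0$ set
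$$R(a,w)=H^{(k)}(a)-2(1-w)^{k+1}h^{(k)}\big(a(1-w)\big).\tag{3}$$
For $k=2$ we use a variant that also yields the Brier average:
$$R(a,w)=(G_\nu^2)''(a)-\frac{2(1-w)}w\Big[m_\nu(a)-(1-w)^2m_\nu\big(a(1-w)\big)\Big].\tag{4}$$
The singularity at $w=0$ is removable. In either case, expand $R(a,w)=\sum_{j\ge0}r_j(a)w^j$. The coefficients are real. We use them to perturb the probability density
$$n_j(a)=\frac k{(1+a)^{k+1}}\cdot\frac1{2+a}\Big(\frac{1+a}{2+a}\Big)^j,\qquad a\ge0,\quad j=0,1,2,\dots$$
By Lemma A.2 there is $\varepsilon>0$, depending only on $k$, such that $\varepsilon|r_j|\le n_j$ and $n_j+\varepsilon r_j$ is a probability density. Given the report $\nu$, the DM proceeds as follows.

1. Draw $v$ uniformly from $[2,3]^{\mathcal O}$.
2. Draw $(A,J)$ from the density $n_j(a)+\varepsilon r_j(a)$.
3. Let $\Gamma_J$ and $Z$ be sums of $J$ and of $N$ fresh independent unit exponential variables, with $\Gamma_0=0$.
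4. Pay $S_\nu(o)=A+v(o)\,\Gamma_J/Z$.

We prove the exact identity, for $x\ge0$,
$$D^k_{\mu,\nu}(x)=\begin{cases}\varepsilon\,x^k\,\mathbb E_v\big[(m_\mu(x)-m_\nu(x))^2\big],&k\ne2,\\[3pt]\varepsilon\,\mathbb E_v\big[(G_\mu(x)-G_\nu(x))^2\big],&k=2.\end{cases}\tag{5}$$

### 5.2 A Bounded Score

The required tails become lighter as $k$ grows. This suggests that bounded payments may suffice for functions $\varphi$ whose derivatives alternate in sign at every order, and they do.

Draw $v$ uniformly from $[0,1]^{\mathcal O}$, two distributions $q_1,q_2$ from the report $\nu$, and $U$ uniformly from $[0,2]$, all independently. Put $t_i=\langle q_i,v\rangle$ and pay
$$S_\nu(o)=1+\begin{cases}v(o)+U,&U<t_1,\\v(o)+U-t_1,&t_1\le U<t_1+t_2,\\U,&U\ge t_1+t_2.\end{cases}\tag{6}$$

**Theorem 5.3.** *The payments (6) lie in $[1,3]$, and their average is a Brier score of $\bar\nu$. The rule is strictly proper for every $\varphi\in C^1[1,3]$ such that*
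$$\varphi'(y)=\int_{\mathbb R}e^{-\alpha y}\,d\gamma(\alpha)$$
*for a nonnegative measure $\gamma$ with $\gamma(\mathbb R\setminus\{0\})>0$.*

The class contains the Nash rule $\log y$ and the Atkinson rules $y^{1-\eta}/(1-\eta)$ for $0<\eta\ne1$. It also contains $-e^{-\alpha y}/\alpha$ for every $\alpha\ne0$, including the ambiguity-seeking case $\alpha<0$.

### 5.3 Min-Max and Hurwicz Forecasters

Proposition 4.3 concerns forecasters who average over the seed. Suppose instead that the DM seals a seed in advance and discloses only the set of possible seeds. A Hurwicz forecaster with credal set $\mathcal P$, who regards the seed as completely unknown, then takes the minimum and maximum expected score over all pairs $(p,\omega)$.

Write $\underline{\mathcal Q}(g)=\min_{q\in\mathcal Q}\langle q,g\rangle$, and let $\sigma$ be uniform on $[-1,1]^{\mathcal O}$. Use the seeds $g\in[-1,1]^{\mathcal O}$ and one further seed $\top$, with
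$$s_g(\mathcal Q,o)=3+g(o)-\underline{\mathcal Q}(g)+\tfrac12\int\underline{\mathcal Q}\,d\sigma,\qquad s_\top\equiv6.$$

**Proposition 5.4.** *Under this rule, the maximum expected score is the same for all reports, and the minimum is uniquely maximized by $\mathcal Q=\mathcal P$. The rule therefore strictly elicits the credal set for every Hurwicz index $\beta>0$.*

## 6 Related Work

The closest work is Singh et al. (2025). From it we take the social choice view of an imprecise forecaster and the practice of averaging over randomization after aggregation. Their Theorem 5.4 gives strict properness for a communicated lottery over linear aggregation rules. Our Theorem 4.1(2) parallels their Theorem 4.2, with anonymous dominance in place of unanimity. Fröhlich and Williamson (2024) obtain proper scores under a fixed min-max rule, and Schervish et al. (2025) compare elicitation under several IP decision criteria.

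In economics, Bose and Daripa (2023) elicit a second-order belief about an event from a smooth-ambiguity agent. Their mechanism uses knowledge of her attitude function, which they also elicit. Our scores neither know nor ask for it. Karni (2020) elicits second-order beliefs under a different decision model. Schmidt (2019) and Abdellaoui et al. (2026) need few assumptions on attitudes, and recover or bound the probability interval of an event. Bengs et al. (2023) prove impossibility results for second-order scores evaluated by their expectation, which is our affine case. Further statistics become elicitable with several outcomes (Casalaina-Martin et al., 2017), whereas we use one.

Unknown *risk* attitudes can be neutralized by paying in lottery tickets (Hossain and Okui, 2013), while deterministic scores achieve very little (Liu and Saona, 2026). Stochastic dominance of realized payments has also been used as a truthfulness criterion (Zhang et al., 2025). Lottery tickets do not solve our problem, because $\varphi$ acts on the expected score, and so on the winning probability itself.

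Several ingredients have familiar origins. The squares in (5) and the proof of Theorem 5.3 follow the pattern of kernel scores (Gneiting and Raftery, 2007). Rule (6) adapts the random price of Becker et al. (1964). Theorem 4.1(1) is motivated by the moment conditions for dominance in Fishburn (1980), and Pomatto et al. (2020) showed in another setting that noise can create dominance. Proposition 5.4 combines the betting game of de Finetti (1974) with deliberate ambiguity in a mechanism, as in Bose and Renou (2014). To our knowledge, the construction (3)–(4), the existence of strictly $k$-proper scores and the tail threshold are new.

## 7 Discussion

A DM can elicit a generalized utilitarian forecaster's entire epistemic uncertainty from one outcome, without directing how she aggregates. The cost appears in the payments. Covering all bounded attitudes requires an infinite mean. Covering all ambiguity-averse attitudes allows a finite mean but requires an infinite variance. The common parametric families need only bounded payments.

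The results have three limitations. First, a forecaster who averaged over the seed inside $\varphi$ would see only the mean payment, and randomization would have no effect on her. Second, Theorem 5.1 needs unbounded utility, which Theorem 4.1 shows is unavoidable at that level of generality. Third, strict incentives can be small. We have optimized the order of the tails but not the gap (5), and the strongest attainable incentives remain unknown.

# Appendix

Throughout, $C$ denotes a constant that depends only on $k$ and may change from line to line. We write $\mathcal Lf(\alpha)=\int_0^\infty e^{-\alpha x}f(x)\,dx$. For $Y\ge0$ and $\alpha>0$, Tonelli's theorem gives
$$\mathcal L\big(I_k[Y]\big)(\alpha)=\alpha^{-k}\,\mathbb E\,e^{-\alpha Y}.\tag{7}$$

## A Supporting Lemmas

**Lemma A.1.** *Let $\mu\ne\nu$.*

1. *For each $\alpha\ne0$, the function $v\mapsto\int e^{-\alpha\langle p,v\rangle}d(\mu-\nu)(p)$ does not vanish identically on $[0,1]^{\mathcal O}$.*
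2. *For each $x>0$, neither $m_\mu(x)-m_\nu(x)$ nor $G_\mu(x)-G_\nu(x)$ vanishes for all $v\in[2,3]^{\mathcal O}$.*

*Proof.* A compactly supported measure is determined by its moments. The function in part 1 is entire, and its Taylor coefficients are nonzero multiples of the moments of $\mu-\nu$. It therefore cannot vanish on an open set.

For part 2, suppose that one of the differences vanishes at $x$ for all $v$, and fix $v$ in the interior of the cube. Replacing $v$ by $v/c$ turns $m(x)$ into $m(cx)$, and $G(x)$ into $G(cx)/c$. Taking $c$ near 1 shows that, for the fixed $v$, the difference vanishes on an interval around $x$. By analyticity, $m_\mu\equiv m_\nu$.

Comparing Taylor coefficients at zero shows that the bounded variable $1/\langle p,v\rangle$ has the same moments, and hence the same law, under $\mu$ and $\nu$. So for every $j$ the polynomial $v\mapsto\int\langle p,v\rangle^jd(\mu-\nu)$ vanishes on an open set. All moments of $\mu-\nu$ then vanish, a contradiction. ∎

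**Lemma A.2.** *For all $v$ and $\nu$, the coefficients of (3) and (4) satisfy*
$$|r_j(a)|\le C\,n_j(a),\qquad\sum_j\int_0^\infty r_j(a)\,da=0.$$

*Proof.* Let $t\in[2,3]$ and $\operatorname{Re}z\ge-1$. Then $|t+z|\ge1$ and $|t+z|\ge|z|-3$, so $|t+z|\ge(1+|z|)/5$. Hence $|m_\nu^{(i)}(z)|\le C(1+|z|)^{-N}$ for $0\le i\le k$. Since $N=2k+3$, Leibniz's rule gives
$$|h^{(i)}(z)|+|H^{(i)}(z)|\le C(1+|z|)^{-k-3}\qquad(0\le i\le k).$$
For $k=2$, the function $G_\nu$ is at most $\frac12$ on $[0,\infty)$. So $(G_\nu^2)''=2m_\nu^2+2G_\nu m_\nu'$ has modulus at most $C(1+a)^{-7}$ at $a\ge0$.

Fix $a\ge0$ and put $b=1+a$ and $\varrho=1+1/b$. On the disc $|w|\le\varrho$ we have $\operatorname{Re}(a(1-w))\ge-a/b>-1$. Thus $R(a,\cdot)$ is holomorphic on a neighbourhood of this disc. On its boundary, $|w|\ge1$ and $|1-w|\le3$, so both (3) and (4) satisfy
$$|R(a,w)|\le Cb^{-k-3}+C\,|1-w|^{k+1}\big(1+a|1-w|\big)^{-k-3}.$$
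Put $y=b|1-w|$. Then $1+a|1-w|\ge(1+y)/4$, so the second term is at most $Cb^{-k-1}(1+y)^{-2}$. For $w=\varrho e^{i\vartheta}$ with $|\vartheta|\le\pi$, we have $|1-w|\ge2|\sin(\vartheta/2)|\ge2|\vartheta|/\pi$. Therefore
$$\frac1{2\pi}\int_{-\pi}^\pi|R(a,\varrho e^{i\vartheta})|\,d\vartheta\le Cb^{-k-3}+Cb^{-k-1}\int_0^\infty\frac{d\vartheta}{(1+b\vartheta)^2}\le Cb^{-k-2}.$$
Cauchy's formula gives $|r_j(a)|\le Cb^{-k-2}\varrho^{-j}$. Since $n_j(a)\ge\frac k2b^{-k-2}\varrho^{-j}$, the first claim follows.

By absolute convergence, $\sum_j\int r_j=\int_0^\infty R(a,1)\,da$. In case (3) this equals $[H^{(k-1)}]_0^\infty=0$, because $H$ has a zero of order $k$ at the origin. In case (4) it equals $[2G_\nu m_\nu]_0^\infty=0$. ∎

## B Proofs of Results in Section 4

### B.1 Proof of Theorem 4.1

**Part 1.** Fix a smooth, compactly supported $\chi\ge0$ with $\chi\ge1$ on $[-1,1]$, and let
$$\psi(y)=\int_y^\infty\chi(x)\frac{(x-y)^{k-1}}{(k-1)!}\,dx.$$
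Then $\psi^{(k+1)}=(-1)^k\chi'$ is bounded, and $|\psi(y)|\le C(1+|y|)^{k-1}$. For $\alpha>0$, Tonelli's theorem gives
$$\int\chi(\alpha x)I_k[Y](x)\,dx=\alpha^{-k}\,\mathbb E\,\psi(\alpha Y).$$

Define $\Psi(z)=\int\psi(\langle p,z\rangle)\,d(\mu-\nu)(p)$. The measure $\mu-\nu$ annihilates polynomials of degree at most $k$. Using Taylor's theorem when $\|z\|\le1$ and the growth bound otherwise, we get
$$|\Psi(z)|\le C\min\{\|z\|^{k+1},\|z\|^{k-1}\}.$$
Let $S$ be $S_\mu$ or $S_\nu$, and put $T(r)=r^k\Pr(\|S\|>r)$. By (2), $T$ is bounded and tends to zero. Integrating the tail gives
$$\alpha^{-k}\,\mathbb E|\Psi(\alpha S)|\le C\alpha\int_0^{1/\alpha}T(r)\,dr+\frac C\alpha\int_{1/\alpha}^\infty\frac{T(r)}{r^2}\,dr,$$
which tends to zero as $\alpha\downarrow0$. Both truthfulness gaps are nonnegative, so
$$\int_{-1/\alpha}^{1/\alpha}\big(D^k_{\mu,\nu}+D^k_{\nu,\mu}\big)\,dx\le\alpha^{-k}\big(\mathbb E\,\Psi(\alpha S_\nu)-\mathbb E\,\Psi(\alpha S_\mu)\big)\longrightarrow0.$$
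Thus $D^k_{\mu,\nu}=0$ almost everywhere. The law of $Y$ is the $k$-th distributional derivative of $I_k[Y]$, which proves part 1.

**Part 2.** Fix $\alpha>0$ and let $\ell_\nu(p)=\mathbb E\,e^{-\alpha\langle p,S_\nu\rangle}$, a continuous function on $\Delta$. Write $\mu[f]=\int f\,d\mu$. By (7) and properness,
$$\mu[\ell_\mu]\le\mu[\ell_\nu]\qquad\text{for all }\mu,\nu.\tag{8}$$
By part 1, equality holds when the moments of $\mu$ and $\nu$ agree up to degree $k$. In Steps 1 and 2, assume that $\mu\ge\eta\lambda$ for some $\eta\in(0,1]$.

*Step 1: $\ell_\mu-\ell_\lambda$ is a polynomial.* Let $f$ be orthogonal in $L^2(\lambda)$ to the polynomials of degree at most $k$, with $|f|\le\eta$. Put $\delta=f\lambda$. For an integer $n\ge1$ and $0\le i\le n$, let $\mu_i=\lambda+\frac in(\mu-\lambda)$. For $i<n$, put $d_i=\ell_{\mu_{i+1}}-\ell_{\mu_i}$.

The measures $\mu_i\pm\delta$ belong to $\mathcal W$ and share the moments of $\mu_i$ up to degree $k$. So the report $\mu_i$ minimizes the right side of (8) for both of them. This gives $(\mu_i\pm\delta)[d_i]\ge0$. Also $\mu_{i+1}[d_i]\le0$ by (8). Hence
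$$|\delta[d_i]|\le\mu_i[d_i]\le(\mu_i-\mu_{i+1})[d_i]=\tfrac1n(\lambda-\mu)[d_i].$$
Put $g=\ell_\mu-\ell_\lambda$. Summing over $i$ gives $|\delta[g]|\le\frac1n(\lambda-\mu)[g]$, and letting $n\to\infty$ gives $\delta[g]=0$.

Now let $\Pi g$ be the projection of $g$ onto the polynomials of degree at most $k$, and take $f$ to be a small positive multiple of $g-\Pi g$. Then $g=\Pi g$ almost everywhere, and by continuity everywhere on $\Delta$.

*Step 2: the polynomial is zero.* Take $p$ in the relative interior of $\Delta$ and a vector $u$ whose coordinates sum to zero. Payments are nonnegative, so the function
$$z\mapsto\mathbb E\,e^{-\alpha\langle p+zu,S_\mu\rangle}-\mathbb E\,e^{-\alpha\langle p+zu,S_\lambda\rangle}$$
is holomorphic and bounded by 2 on a vertical strip around the imaginary axis. For small real $z$ it equals the polynomial $g(p+zu)$. That polynomial is therefore bounded on the imaginary axis, and so is constant. Hence $g$ is constant. By (8), $\mu[g]\le0\le\lambda[g]$, so $g=0$.

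*Step 3: arbitrary beliefs.* For any $\mu$, Step 2 applies to $\mu^\eta=(1-\eta)\mu+\eta\lambda$. Thus
$$\mu^\eta[\ell_\lambda]=\mu^\eta[\ell_{\mu^\eta}]\le\mu^\eta[\ell_\mu].$$
Letting $\eta\downarrow0$ and using (8) gives $\mu[\ell_\lambda]=\mu[\ell_\mu]$. Since $\alpha>0$ was arbitrary, $Y_{\mu,\lambda}$ and $Y_{\mu,\mu}$ have the same Laplace transform. ∎

### B.2 Proof of Corollary 4.2

Inside a two-dimensional face of $\Delta$, take a small regular polygon with $k+2$ sides and a distinct rotation of it about its centre. Use a complex coordinate $z$ with origin at that centre. By symmetry, the mean of $z^i\bar z^j$ over either polygon vanishes when $i+j\le k$ and $i\ne j$. When $i=j$, the mean is unchanged by rotation. The two uniform distributions thus have the same moments up to degree $k$, and Theorem 4.1(1) applies. ∎

### B.3 Proof of Proposition 4.3

Associate with the report $\mu_\tau$ the affine function
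$$L_\tau(x)=\mathbb E\langle c,S_{\mu_\tau}\rangle+x\,\mathbb E|\langle u,S_{\mu_\tau}\rangle|,$$
and let $L=\sup_\tau L_\tau$, a convex function. A forecaster with belief $\mu_\tau$ and index $\beta$ values the report $\mu_{\tau'}$ at $L_{\tau'}((1-2\beta)\tau)$.

Properness for $\beta\ne\beta'$ says that $L_\tau$ touches $L$ at both $(1-2\beta)\tau$ and $(1-2\beta')\tau$. By convexity, $L_\tau=L$ on the interval between these points. For $\tau'$ near $\tau$, the two intervals overlap in a nondegenerate interval, so $L_{\tau'}=L_\tau$. Since $(0,1]$ is connected, all the functions $L_\tau$ coincide. ∎

## C Proofs of Results in Section 5

### C.1 Proof of Theorem 5.1

*Step 1: the conditional transform.* Fix $\alpha>0$ and condition on $p$, $v$ and $Z$. Put $\tau=\langle p,v\rangle/Z$ and $w=1/(1+\alpha\tau)$. Then $Y_{\mu,\nu}=A+\tau\Gamma_J$ and $\mathbb E\,e^{-\alpha\tau\Gamma_j}=w^j$. The conditional mean of $e^{-\alpha Y_{\mu,\nu}}$ is therefore
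$$\sum_jw^j\mathcal Ln_j(\alpha)+\varepsilon\int_0^\infty e^{-\alpha a}R(a,w)\,da.\tag{9}$$
The first term does not depend on the report. To evaluate the second, note that
$$\frac\alpha{1-w}=\alpha+\frac1\tau,\qquad\frac{1-w}w=\alpha\tau.$$

In case (3), $h$ and $H$ have zeros of order $k$ at the origin, so integration by parts produces no boundary terms. The substitution $x=a(1-w)$ gives
$$\int_0^\infty e^{-\alpha a}(1-w)^{k+1}h^{(k)}(a(1-w))\,da=(1-w)^k\,\mathcal L(h^{(k)})\Big(\frac\alpha{1-w}\Big)=\alpha^k\,\mathcal Lh\Big(\alpha+\frac1\tau\Big).$$
Since $\mathcal L(H^{(k)})(\alpha)=\alpha^k\mathcal LH(\alpha)$, the integral in (9) equals
$$\alpha^k\int_0^\infty e^{-\alpha x}x^k\big[m_\nu(x)^2-2m_\nu(x)e^{-x/\tau}\big]dx.\tag{10}$$

In case (4), $\mathcal Lm_\nu(\alpha)=\alpha\mathcal LG_\nu(\alpha)$. The same substitution shows that the square bracket in (4) has transform $\alpha[\mathcal LG_\nu(\alpha)-\mathcal LG_\nu(\alpha+1/\tau)]$. Also, $G_\nu^2$ has a double zero at the origin. Using $\tau(1-e^{-x/\tau})=\int_0^xe^{-y/\tau}dy$, the integral in (9) equals
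$$\alpha^2\int_0^\infty e^{-\alpha x}\Big[G_\nu(x)^2-2G_\nu(x)\int_0^xe^{-y/\tau}dy\Big]dx.\tag{11}$$

*Step 2: averaging.* Since $\mathbb E\,e^{-yZ}=(1+y)^{-N}$, the mean of $e^{-x/\tau}$ over $Z$ and $p\sim\mu$ is $m_\mu(x)$. The integrands in (10) and (11) are bounded by $e^{-\alpha x}$ times a fixed polynomial, so Fubini's theorem applies. After averaging, the brackets become $m_\nu^2-2m_\nu m_\mu$ and $G_\nu^2-2G_\nu G_\mu$.

Subtract the same expressions for the report $\mu$ and average over $v$. Writing $K(x)$ for the right side of (5), we obtain
$$\mathbb E\,e^{-\alpha Y_{\mu,\nu}}-\mathbb E\,e^{-\alpha Y_{\mu,\mu}}=\alpha^k\,\mathcal LK(\alpha).$$
By (7) and uniqueness of Laplace transforms, $D^k_{\mu,\nu}=K$ almost everywhere on $[0,\infty)$. Both functions are right-continuous, so (5) holds at every $x\ge0$. For $x<0$ the gap is zero.

The squared differences in (5) are continuous in $v$. By Lemma A.1(2), their means are positive when $x>0$ and $\mu\ne\nu$. This proves part 1.

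*Step 3: tails.* The density of $(A,J)$ is at most $2n_j(a)$. At the cost of a factor 2, we may therefore compute under $n$. Given $A=a$, the variable $J$ is then geometric with mean $1+a$, so
$$\mathbb E[\Gamma_J^{k+1}\mid A=a]=\mathbb E[J(J+1)\cdots(J+k)\mid A=a]\le C(1+a)^{k+1}.$$
We have $\|S_\nu\|\le A+3\Gamma_J/Z$, and $\mathbb E\,Z^{-k-1}<\infty$ because $N>k+1$. Applying Markov's inequality on $\{A\le r\}$ gives
$$\Pr(\|S_\nu\|>r)\le2\int_0^r\frac{C(1+a)^{k+1}}{r^{k+1}}\cdot\frac{k\,da}{(1+a)^{k+1}}+\frac2{(1+r)^k}\le C_kr^{-k}.$$
This proves part 2.

*Step 4: the mean for $k=2$.* Payments are integrable by Step 3. Since $I_2[Y](x)=x-\mathbb E\min(x,Y)$, the gap tends to $\mathbb EY_{\mu,\mu}-\mathbb EY_{\mu,\nu}$ as $x\to\infty$. With $N=7$, we have $G_\nu(x)\to\langle\bar\nu,v\rangle/6$.

The coordinates of $v$ are independent, with a common mean and variance $\frac1{12}$. The coordinates of $\bar\mu-\bar\nu$ sum to zero. So (5) yields
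$$\mathbb EY_{\mu,\mu}-\mathbb EY_{\mu,\nu}=\frac\varepsilon{432}\,|\bar\mu-\bar\nu|^2.\tag{12}$$
Taking $\mu$ to be the point mass at $e_o$ proves part 3. ∎

### C.2 Proof of Corollary 5.2

Let $\mu\ne\nu$. The variable $A$ has a density conditionally on the other draws. Hence $Y_{\mu,\nu}$ has a density and is almost surely positive.

For part 1 we may therefore take $\varphi$ right-continuous. Fubini's theorem gives
$$V^\mu_\varphi(\mu)-V^\mu_\varphi(\nu)=\int_{(0,\infty)}D^1_{\mu,\nu}\,d\varphi>0.$$
The two distribution functions are continuous and strictly ordered on $(0,\infty)$, so their quantiles are strictly ordered too.

For part 2, let $c=\varphi'(\infty)\ge0$, and let $\gamma=-\varphi''$, a nonzero nonnegative measure on $(0,\infty)$. Then
$$\varphi(y)-\varphi(1)=c(y-1)+\int\big(\min(x,y)-\min(x,1)\big)\,d\gamma(x).$$
For fixed $y$ the integrand has constant sign, so finiteness of the expectations justifies Fubini's theorem. Using (12) and Theorem 5.1(1),
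$$V^\mu_\varphi(\mu)-V^\mu_\varphi(\nu)=c\,(\mathbb EY_{\mu,\mu}-\mathbb EY_{\mu,\nu})+\int D^2_{\mu,\nu}\,d\gamma>0.$$

Finally, the mean of the lowest $\beta$-fraction of $Y$ is $\max_x\{x-I_2[Y](x)/\beta\}$. For $Y_{\mu,\nu}$ the maximum is attained at a $\beta$-quantile, which is positive. At that point the objective for $Y_{\mu,\mu}$ is strictly larger. ∎

### C.3 Proof of Theorem 5.3

Each of the three cases in (6) lies in $[0,2]$, so payments lie in $[1,3]$. Let $\Phi(y)=\int_0^y\varphi(1+x)\,dx$ and $t=\langle p,v\rangle$. Integrating over $U$ gives
$$V^\mu_\varphi(\nu)=\tfrac12\,\mathbb E\big[\Phi(t+t_1)+\Phi(t+t_2)-2\Phi(t)+\Phi(2)-\Phi(t_1+t_2)\big].$$
With $\delta=\mu-\nu$, it follows that
$$V^\mu_\varphi(\mu)-V^\mu_\varphi(\nu)=\tfrac12\,\mathbb E_v\iint\Phi\big(\langle p,v\rangle+\langle p',v\rangle\big)\,d\delta(p)\,d\delta(p').$$
Put $f_\alpha(t)=\int_0^te^{-\alpha x}dx$. For $t,t'\in[0,1]$,
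$$\Phi(t+t')-\Phi(t)-\Phi(t')=\int_0^t\!\!\int_0^{t'}\varphi'(1+x+y)\,dy\,dx=\int e^{-\alpha}f_\alpha(t)f_\alpha(t')\,d\gamma(\alpha).$$
The terms $\Phi(t)$ and $\Phi(t')$ contribute nothing to the double integral, because $\delta$ has total mass zero. Hence
$$V^\mu_\varphi(\mu)-V^\mu_\varphi(\nu)=\frac12\int e^{-\alpha}\,\mathbb E_v\Big[\Big(\int f_\alpha(\langle p,v\rangle)\,d\delta(p)\Big)^2\Big]d\gamma(\alpha).$$
If $\mu\ne\nu$, Lemma A.1(1) shows that the integrand is positive at every $\alpha\ne0$. This proves strict properness.

For $\varphi(y)=y$, the measure $\gamma$ is the unit mass at zero, and the same formula gives $|\bar\mu-\bar\nu|^2/24$. Taking $\mu$ to be the point mass at $e_o$ gives the Brier average. ∎

### C.4 Proof of Proposition 5.4

All payments lie in $[0,6]$, and the seed $\top$ pays 6. So the maximum is always 6.

Put $d=\max_g\big(\underline{\mathcal Q}(g)-\underline{\mathcal P}(g)\big)$. Taking $g=0$ shows that $d\ge0$. The minimum expected score of the report $\mathcal Q$ is $3-d+\frac12\int\underline{\mathcal Q}\,d\sigma$. It falls short of the minimum under the truthful report by
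$$d+\tfrac12\int(\underline{\mathcal P}-\underline{\mathcal Q})\,d\sigma\ \ge\ \tfrac d2.$$
This is positive if $d>0$. If $d=0$, the integrand is continuous and nonnegative, so the shortfall vanishes only when $\underline{\mathcal P}=\underline{\mathcal Q}$. By the separation theorem for closed convex sets, this means $\mathcal P=\mathcal Q$. ∎
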